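# Sharp decay exponents for the Arrow–Hurwicz differential system with Tikhonov terms that are uniformly fast on quadratic problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Arrow–Hurwicz differential system with a Tikhonov term in real Hilbert spaces. Suppose that the Tikhonov function yields the residual estimate $O(1/t)$ on the scalar bilinear problems, uniformly in the coupling constant. We determine how much of this rate survives for a general convex objective, assuming that a saddle point exists and that the gradient is Lipschitz continuous on bounded sets. The residual and the velocity are $O(t^{-3/4})$. With finitely many constraints they are $O(t^{-4/5}\ln^2t)$. Neither exponent can be increased within this class of Tikhonov functions, although all quadratic problems keep the rate $O(1/t)$. The examples use smooth, nonmonotone functions asymptotic to $1/t$. The example for $4/5$ has three variables and two constraints.

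## 1. Introduction

Given real Hilbert spaces $X$ and $Y$, we consider the problem

$$\min\{f(x):Ax=b\}\tag{P}$$

and its Lagrangian $L(x,\lambda)=f(x)+\langle\lambda,Ax-b\rangle$. The saddle points of $L$ are the zeros of the monotone operator

$$T(x,\lambda)=(\nabla f(x)+A^*\lambda,\ b-Ax).$$

With $z=(x,\lambda)$, the Arrow–Hurwicz differential system with Tikhonov regularization reads

$$\dot z+T(z)+\varepsilon(t)z=0,\qquad t\ge1.\tag{AHT}$$

The following assumptions are in force throughout:

- (A1) $f:X\to\mathbb R$ is convex and differentiable, and $\nabla f$ is Lipschitz continuous on bounded sets;
- (A2) $A:X\to Y$ is linear and continuous, $b\in Y$, and $T$ has a zero $\bar z=(\bar x,\bar\lambda)$;
- (A3) $\varepsilon:[1,+\infty[\ \to\ ]0,+\infty[$ is continuously differentiable.

We put

$$a(t)=\exp\int_1^t\varepsilon,\qquad\text{so that}\qquad \ddot a=(\varepsilon^2+\dot\varepsilon)\,a.$$

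Battahi, Chbani, Niederländer and Riahi [3, Theorem 4.1] proved that $\|T(z(t))\|=O(1/a(t)+\varepsilon(t))$ when $\varepsilon$ is of class $C^2$, tends to zero, and eventually satisfies

$$\varepsilon^2+\dot\varepsilon\ge0,\qquad 2\varepsilon\dot\varepsilon+\ddot\varepsilon\le0.\tag{1.1}$$

Their fastest rate is $O(1/t)$, and they illustrate it on $L(x,\lambda)=\lambda(x-1)$. We ask how far (1.1) can be relaxed, and to what extent this bilinear example predicts the behavior of other problems.

The known estimates without sign conditions involve the quantities

$$R_1(t)=\frac1{a(t)}\Big(1+\int_1^t a|\dot\varepsilon|\Big),\qquad R_2(t)=\frac1{a(t)}\Big(1+\int_1^t|\ddot a|\Big).$$

Boţ and Nguyen [5, Proposition 2.6] bound the residual of a regularized monotone flow by $O(R_1+\varepsilon)$. Boţ, Domínguez Corella and Lê [4, Theorem 2.18] recently obtained $O(\min\{R_1,R_2\}+\varepsilon)$ for flows of probability measures with nonincreasing $\varepsilon$.

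In the opposite direction, Cominetti, Peypouquet and Sorin [6] showed that a Tikhonov function of unbounded variation can destroy convergence. For $\varepsilon(t)=c/t^p$, Suh, Park and Ryu [8, Section 4] showed that plane rotations already produce the worst residual rates.

In this work we assume only that the fast rate holds for the rescaled versions of the example in [3]:

> **(Q)** There is $C>0$ such that, for every $\omega>0$, every solution of (AHT) with $L(x,\lambda)=\omega\lambda(x-1)$ satisfies $\|T(z(t))\|\le C(1+\|T(z(1))\|)/t$ for all $t\ge1$.

This condition is equivalent to a uniform $O(1/t)$ estimate for all quadratic problems. It is also equivalent to a bound on the Fourier transform of $\ddot a$, in place of its integral norm. It can hold when neither $R_1$ nor $R_2$ tends to zero.

Under (Q), we show that every solution of (AHT) obeys

$$\|T(z(t))\|+\|\dot z(t)\|=O\big(t^{-3/4}\big)\quad\text{as }t\to+\infty.$$

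If, in addition, $A^*A$ has finite spectrum, in particular if $A$ has finite rank, then

$$\|T(z(t))\|+\|\dot z(t)\|=O\big(t^{-4/5}\ln^2t\big)\quad\text{as }t\to+\infty.$$

Our main result is that both exponents are optimal. For $\alpha\in\{3/4,4/5\}$ and any positive function $\vartheta$ tending to zero, we construct a function $\varepsilon(t)\sim1/t$ satisfying (Q) and a problem for which every solution has

$$\limsup_{t\to+\infty}\frac{t^\alpha}{\vartheta(t)}\|Ax(t)-b\|=+\infty.$$

For $\alpha=4/5$ the spaces are $X=\mathbb R^3$ and $Y=\mathbb R^2$. Thus the exact exponent guaranteed by (Q) is $1$ for quadratic objectives, $4/5$ for finitely many constraints, and $3/4$ in general.

Some of the tools come from elsewhere. The energy in Section 3.1 is that of [3, 8]. In Section 3.2 we compare gradients at shifted times, an idea from the multiplier theory of Zames and Falb [11]. The examples use the Rudin–Shapiro signs [7] and an approximate form of smooth convex interpolation [1, 10]. The idea that a convex function can turn a vector with almost no dissipation goes back to Baillon's example [2].

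## 2. Preliminaries on the Tikhonov function

We write $u\lesssim v$ for $u\le Cv$, and $u\asymp v$ if also $v\lesssim u$. In Sections 2 and 3, $C$ may depend on $\varepsilon$, the problem and the solution. It never depends on times, shifts, scales or frequencies. We use the notation

$$\hat u(\theta)=\int u(s)e^{-i\theta s}\,ds,\qquad \Delta_\tau u=u(\cdot+\tau)-u,$$

and $\|\cdot\|_2$ is the $L^2$ norm. Hilbert spaces are complexified where needed.

Define

$$\Lambda(t)=1+\varepsilon(1)+\sup\Big\{\Big|\int_1^s\ddot a(\tau)e^{-i\theta\tau}d\tau\Big|:\ 1\le s\le t,\ \theta\in\mathbb R\Big\}.$$

Taking $\theta=0$ gives $\dot a\le\Lambda$, hence $a(t)\le t\Lambda(t)$. For every interval $J\subset[1,t]$, the definition and an integration by parts give

$$\Big|\int_J\ddot a\,e^{-i\theta s}ds\Big|\le2\Lambda(t),\qquad \Big|\theta\int_J\dot a\,e^{-i\theta s}ds\Big|\le4\Lambda(t).\tag{2.1}$$

**Lemma 2.1.** *The following assertions are equivalent:*

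*(i) condition (Q) holds;*

*(ii) $\Lambda(t)\lesssim a(t)/t$;*

*(iii) there is $C>0$ such that $\|T(z(t))\|\le C(\|\bar z\|+\|T(z(1))\|)/t$ for every problem with affine $\nabla f$, every zero $\bar z$, every solution and every $t\ge1$.*

*In this case $\varepsilon(t)\lesssim1/t$, $a(t)\asymp t\Lambda(t)$ and $\Lambda(2t)\lesssim\Lambda(t)$.*

*Proof.* (ii)⇒(iii). Here $T(z)=P(z-\bar z)$ with $P$ linear, bounded and monotone. The function

$$v=\frac{d}{dt}\big(a(z-\bar z)\big)=-aT(z)-\dot a\bar z$$

solves $\dot v+Pv=-\ddot a\bar z$. Lemma A.1 gives $\|v(t)\|\le\|v(1)\|+\Lambda(t)\|\bar z\|$. Hence $a(t)\|T(z(t))\|\le\|T(z(1))\|+3\Lambda(t)\|\bar z\|$.

(iii)⇒(i) is immediate.

(i)⇒(ii). With $w=x-1+i\lambda$ we have $\|T(z)\|=\omega|w|$ and

$$a(t)w(t)=e^{i\omega(t-1)}w(1)-\int_1^t\dot a(s)e^{i\omega(t-s)}ds.$$

Letting $|w(1)|\to\infty$ gives $1\lesssim a(t)/t$. Taking $w(1)=0$ and integrating by parts gives

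$$\Big|\varepsilon(1)e^{-i\omega}-\dot a(t)e^{-i\omega t}+\int_1^t\ddot a\,e^{-i\omega s}ds\Big|\lesssim \frac{a(t)}t.$$

As $\omega\to\infty$, the Riemann–Lebesgue lemma yields $\dot a(t)\lesssim a(t)/t$. Consequently

$$\Lambda_0(t):=\sup_\theta\Big|\int_1^t\ddot a\,e^{-i\theta s}ds\Big|\lesssim \frac{a(t)}t.$$

A tent function of height one is the Fourier transform of a measure of total variation one. So for $1<s\le t$,

$$\frac{a(s)-1}{s-1}-\varepsilon(1)=\int_1^s\ddot a(\tau)\frac{s-\tau}{s-1}\,d\tau\le\Lambda_0(t).$$

Thus $\Lambda_0(s)\lesssim a(s)/s\lesssim a(t)/t$, which proves (ii).

Finally, (ii) gives $a\asymp t\Lambda$ and $\varepsilon=\dot a/a\lesssim1/t$. The latter implies $a(2t)\lesssim a(t)$. ∎

*Remark 2.2.* If $\varepsilon(t)\lesssim1/t$, the first inequality in (1.1) implies (Q), because then $\Lambda\lesssim\dot a$. The class (Q) is much larger. For instance, let $\ddot a=\sin(t^2)$ with $a(1)=1$ and $\dot a(1)=2$. Then $1\le\dot a\le3$, and $\Lambda$ is bounded by van der Corput's lemma. So (Q) holds, while $R_1$ and $R_2$ stay away from zero.

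For a solution $z$ of (AHT), set

$$w=z-\bar z,\qquad g=(\nabla f(x)-\nabla f(\bar x),0),\qquad \beta=\langle g,w\rangle.$$

Then $T(z)=Kw+g$, where $K(x,\lambda)=(A^*\lambda,-Ax)$ is skew-adjoint. We write $D_f(x',x)=f(x')-f(x)-\langle\nabla f(x),x'-x\rangle$.

**Lemma 2.3.** *Every solution is bounded and satisfies*

$$\|g\|^2\lesssim\beta,\qquad\|\Delta_\tau g\|^2\lesssim\langle\Delta_\tau g,\Delta_\tau z\rangle,\qquad\|\dot g\|^2\lesssim\langle\dot g,\dot z\rangle\ \text{ a.e.}$$

*If $\varepsilon(t)\lesssim1/t$, then $\int_N^{4N}\beta\lesssim1$ for all $N\ge1$.*

*Proof.* Boundedness and the last assertion follow from

$$\tfrac12\tfrac{d}{dt}\|w\|^2+\beta=-\varepsilon\langle z,w\rangle\le\tfrac\varepsilon2\big(\|\bar z\|^2-\|w\|^2\big).$$

Let $\|x\|,\|x'\|\le R$, and let $L_f>0$ be a Lipschitz constant of $\nabla f$ on the ball of radius $3R$. A gradient step of size $1/L_f$ from $x'$ for the nonnegative function $D_f(\cdot,x)$ stays in this ball. The descent lemma therefore gives $\|\nabla f(x')-\nabla f(x)\|^2\le2L_fD_f(x',x)$. This implies the three inequalities. ∎

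## 3. Convergence rate estimates

### 3.1. General constraints

Our first result shows that the integral norm in $R_2$ can be replaced by $\Lambda$ at the price of a factor $t^{1/4}$.

**Theorem 3.1.** *Let $\varepsilon(t)=O(1/t)$ and let $z$ be a solution of (AHT). Then*

$$\|T(z(t))\|+\|\dot z(t)\|=O\big(t^{1/4}\Lambda(t)/a(t)\big)\quad\text{as }t\to+\infty.$$

*In particular, this quantity is $O(t^{-3/4})$ under condition (Q).*

*Proof.* Let

$$v=\tfrac{d}{dt}(aw)=-aT(z)-\dot a\bar z,\qquad G=ag,\qquad B=a\beta,\qquad E=\tfrac12\|v\|^2+\dot aB.$$

We have $\dot v+Kv+\dot G=-\ddot a\bar z$ and $\langle\dot G,v\rangle=\dot a\dot B+a^2\langle\dot g,\dot z\rangle$. Hence, almost everywhere,

$$\dot E+a^2\langle\dot g,\dot z\rangle=\ddot a\,\big(B-\langle\bar z,v\rangle\big).\tag{3.1}$$

Fix $t$, write $\Lambda=\Lambda(t)$, and put

$$M^2=\Lambda^2+\max_{[1,t]}E+\int_1^ta^2\langle\dot g,\dot z\rangle.$$

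On $[1,t]$, the quantities $a\|T(z)\|$, $a\|\dot z\|$ and $B=a\langle T(z),w\rangle$ are all $\lesssim M$. It remains to prove $M\lesssim\Lambda t^{1/4}$.

Let $v_0$ solve $\dot v_0+Kv_0=-\ddot a\bar z$ with $v_0(1)=0$. Lemma A.1 gives $\|v_0\|\le\Lambda\|\bar z\|$ on $[1,t]$, so

$$-\int_1^s\ddot a\langle\bar z,v_0\rangle=\tfrac12\|v_0(s)\|^2\lesssim\Lambda^2.$$

The remainder $v_1=v-v_0$ satisfies $\|v_1\|\lesssim M$ and $\dot v_1+Kv_1=-\dot G$.

Consider an interval $I\subset[N,2N]\cap[1,t]$. Since $\dot G=\dot ag+a\dot g$ and $\dot B=\langle\dot G,w\rangle+\langle g,a\dot z\rangle$, Lemma 2.3 gives

$$\|\dot G\|_{L^2(I)}+\|\dot B\|_{L^2(I)}\lesssim M.$$

Apply Lemma A.2 to $v_1$, and then to $B$ with $K=0$. In view of (2.1), we obtain

$$\Big\|\int_I\ddot a\,v_1\Big\|+\Big|\int_I\ddot a\,B\Big|\lesssim\Lambda MN^{1/4}.$$

Integrating (3.1) and summing over dyadic $N\le t$ yields $M^2\lesssim\Lambda^2+\Lambda Mt^{1/4}$, as required. ∎

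### 3.2. Finitely many constraints

In this subsection we assume (Q) and that $A^*A$ has finite spectrum. Then

$$K=-\sum_{\omega\in\Sigma}i\omega\,\Pi_\omega,$$

where $\Sigma\subset\mathbb R$ is a finite set containing $0$, and the $\Pi_\omega$ are mutually orthogonal projections, possibly zero, with sum $\mathrm{Id}$.

For $\tau>0$ let $a_\tau=a(\cdot+\tau)$ and define

$$\mathcal E_\tau(t)=\tfrac12a(t)a_\tau(t)\|\Delta_\tau z(t)\|^2+\int_1^taa_\tau\langle\Delta_\tau g,\Delta_\tau z\rangle,\qquad \xi_\tau=aa_\tau\Delta_\tau\varepsilon.$$

From $2\langle\Delta_\tau(\varepsilon z),\Delta_\tau z\rangle=(\varepsilon+\varepsilon(\cdot+\tau))\|\Delta_\tau z\|^2+\Delta_\tau\varepsilon\,\Delta_\tau\|z\|^2$ we get

$$\dot{\mathcal E}_\tau=-\tfrac12\,\xi_\tau\,\Delta_\tau\|z\|^2.\tag{3.2}$$

**Lemma 3.2.** *For $0<\tau\le4t$ and every interval $J\subset[1,t]$,*

$$\Big|\int_J\xi_\tau e^{-i\theta s}ds\Big|\lesssim t\Lambda(t)^2\min\{\tau,1/|\theta|\},\qquad\|\xi_\tau\|_{L^2(J)}\lesssim t\Lambda(t)^2\sqrt\tau.\tag{3.3}$$

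*Moreover,*

$$\mathcal E_\tau(t)\lesssim\Lambda(t)^2\,t\,(1+\tau).\tag{3.4}$$

*Proof.* We have

$$\xi_\tau=a\dot a_\tau-a_\tau\dot a=a\int_0^\tau\ddot a(\cdot+s)\,ds-\dot a\,\Delta_\tau a.$$

The functions $a$ and $a_\tau$ are increasing and $\lesssim t\Lambda(t)$ on $J$. By integration by parts, inserting either one in the integrals (2.1) costs a factor $\lesssim t\Lambda(t)$. The first expression for $\xi_\tau$ then gives the bound with $1/|\theta|$. The second gives the bound with $\tau$, because $0\le\dot a\Delta_\tau a\lesssim\tau\Lambda(t)^2$. Plancherel's theorem completes (3.3).

Since $|\xi_\tau|\le\frac{d}{dt}(aa_\tau)$, identity (3.2) gives $\mathcal E_\tau\lesssim aa_\tau$. This proves (3.4) for $t\le s_\tau:=\max\{2,\tau\}$.

For larger $t$ we use $|\dot{\mathcal E}_\tau|\lesssim|\xi_\tau|\sqrt{\mathcal E_\tau}/a$. By (3.3) and the Cauchy–Schwarz inequality on dyadic intervals,

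$$\sqrt{\mathcal E_\tau(t)}\lesssim\Lambda(t)s_\tau+\int_{s_\tau}^t\frac{|\xi_\tau|}a\lesssim\Lambda(t)\big(s_\tau+\sqrt{\tau t}\big).\qquad∎$$

Let $\Theta(t)$ be the least number $\ge1$ such that

$$\mathcal E_\tau(s)\le\Theta(t)^2\Lambda(s)^2(s^{1/5}+\tau)^2\qquad(1\le s\le t,\ 0<\tau\le4s).$$

It is nondecreasing, and $\Theta(t)\lesssim\sqrt t$ by (3.4).

Fix a nonnegative $\chi_1\in C_c^\infty(]1,4[)$ with $\sum_{N\in2^{\mathbb Z}}\chi_1(s/N)^2=1$ for $s>0$. For dyadic $N\ge1$ put $n_N(s)=\|\chi_1(s/N)z(s)\|^2$. The next lemma is the main step.

**Lemma 3.3.** *For all dyadic $N\ge1$ and all $\tau>0$,*

$$\int\min\{\tau^2|\theta|,1/|\theta|\}\,|\hat n_N(\theta)|\,d\theta\lesssim\Theta(4N)\ln(2N)\,\frac{(N^{1/5}+\tau)^2}{N}.$$

*Proof.* Write $n=n_N$, $\chi=\chi_1(\cdot/N)$ and

$$\mu(\tau)=\Theta(4N)\frac{N^{1/5}+|\tau|}{N}.$$

The functions $\zeta=\chi z$, $y=\chi w$, $q=\chi g$ and $e=\dot\chi w-\varepsilon\chi z$ are supported in $[N,4N]$ and satisfy $\dot y+Ky+q=e$. Hence

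$$\hat q=\hat e-i\sum_{\omega\in\Sigma}(\theta-\omega)\Pi_\omega\hat y.\tag{3.5}$$

*Step 1: increments.* For all $\tau\in\mathbb R$,

$$\|\Delta_\tau\zeta\|_\infty\lesssim\min\Big\{\mu(\tau),\sqrt{\tfrac{1+|\tau|}N}\Big\},\qquad\|\Delta_\tau q\|_2\lesssim\mu(\tau),\qquad\|\Delta_\tau e\|_2\lesssim\frac{\sqrt{1+|\tau|}}N.\tag{3.6}$$

Indeed, for pairs of times in $[N,4N]$, the increments of $z$ and $g$ are controlled by the definition of $\Theta$, by (3.4) and by Lemma 2.3. Those of $\varepsilon$ have $L^2$ norm $\lesssim\sqrt{|\tau|}/N$ by (3.3). The increments of $\chi$ and $N\dot\chi$ are $\lesssim\min\{1,|\tau|/N\}$. Since $\varepsilon\lesssim1/N$ on $[N,4N]$ and $\|g\|_{L^2(N,4N)}\lesssim1$, the product rule gives (3.6).

We record two tools. Averaging $|e^{i\theta\tau}-1|^2$ over $0\le\tau\le h$ shows that

$$\|\hat u\|_{L^2(|\theta|\ge1/(2h))}\lesssim\sup_{|\tau|\le h}\|\Delta_\tau u\|_2.\tag{3.7}$$

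Next, let $k$ be a finite measure of total mass zero. Expand

$$n(s-\tau)=n(s)+2\langle\zeta(s),\Delta_{-\tau}\zeta(s)\rangle+\|\Delta_{-\tau}\zeta(s)\|^2.$$

Since $\Delta_{-\tau}\zeta$ is supported in a set of measure at most $6N$, (3.6) gives

$$\|k*n\|_2\lesssim\|k*\zeta\|_2+\int\sqrt{1+|\tau|}\,\mu(\tau)\,|k|(d\tau).\tag{3.8}$$

*Step 2: convexity.* Let $\Gamma(\tau)=\int\langle q(s),y(s+\tau)\rangle\,ds$. We use the three-point identity

$$\langle g(s),w(t)\rangle=D_f(\bar x,x(s))+D_f(x(t),\bar x)-D_f(x(t),x(s)).$$

Its first two terms contribute to $\Gamma$ the function

$$\int\chi(s)\big[\chi(s+\tau)D_f(\bar x,x(s))+\chi(s-\tau)D_f(x(s),\bar x)\big]ds.$$

The second derivative of this function is bounded in modulus by $CN^{-2}\int_N^{4N}\beta\lesssim N^{-2}$. The last Bregman distance lies between $0$ and $\langle g(t)-g(s),z(t)-z(s)\rangle$, so it contributes $O(\mu(\tau)^2)$. Thus there are constants $c_0,c_1$ with

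$$|\Gamma(\tau)-c_0-c_1\tau|\lesssim\mu(\tau)^2\qquad(\tau\in\mathbb R).\tag{3.9}$$

*Step 3: frequencies near $\Sigma$.* Choose $h_0\ge1$ so that distinct points of $\Sigma$ are at least $8/h_0$ apart, and put $H=h_0N^{1/5}$. Fix $\varphi\in C_c^\infty(]-2,2[)$ with $0\le\varphi\le1$ and $\varphi=1$ on $[-1,1]$. We consider multipliers $m$ of two types:

- (I) $\omega\in\Sigma\setminus\{0\}$, $h=H$ and $m(\theta)=\varphi(h(\theta-\omega))$;
- (II) $\omega=0$, $h_0\le h\le h_0N$ and $m(\theta)=\varphi(h\theta)-\varphi(2h\theta)$.

In both cases $|\theta-\omega|\le2/h$ and $|\theta|\ge1/(2h)$ on the support of $m$. With $p=(\theta-\omega)m$, we claim that

$$\|p\,\hat n\|_2\lesssim\mu(h)/\sqrt h.\tag{3.10}$$

By (3.6), (3.7) and then (3.5),

$$\|m\hat q\|_2\lesssim\mu(h),\qquad\|m\hat e\|_2\lesssim\frac{\sqrt h}N\le\frac{\mu(h)}{\sqrt h},\qquad\|m(\mathrm{Id}-\Pi_\omega)\hat y\|_2\lesssim\mu(h).$$

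Take the inner product of (3.5) with $pm\,\hat y$ and integrate. Since $|p|\le2|m|/h$, this gives

$$\|p\hat y\|_2^2\lesssim\Big|\int pm\,\langle\hat q,\hat y\rangle\,d\theta\Big|+\frac{\mu(h)}{\sqrt h}\|p\hat y\|_2+\frac{\mu(h)^2}h.$$

The integral equals $\int k\Gamma$, where $k(\tau)=\int pm\,e^{i\theta\tau}d\theta$. This kernel satisfies $|k(\tau)|\lesssim h^{-2}(1+|\tau|/h)^{-4}$. Its moments vanish, because $pm=0$ near the origin. As $\mu(\tau)\le\mu(h)(1+|\tau|/h)$, estimate (3.9) bounds the integral by $C\mu(h)^2/h$. Therefore $\|p\hat y\|_2\lesssim\mu(h)/\sqrt h$.

The same bound holds for $\zeta=y+\chi\bar z$, because $|p|\lesssim h\theta^2$ gives $\|p\hat\chi\|_2\lesssim hN^{-3/2}\lesssim\sqrt h/N$. The inverse Fourier transform of $p$ has mean zero and obeys the same decay estimate as $k$. So (3.8) proves (3.10).

*Step 4: summation.* For type (II), (3.10) and the Cauchy–Schwarz inequality give $\int|m\hat n|\lesssim\mu(h)$. Since $|\hat n|\lesssim N$, this bound also holds for $m=\varphi(h\theta)$ with $h=h_0N$.

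On the supports of these multipliers, the weight in the lemma is $\lesssim\min\{\tau,\tau^2/h\}$. Moreover,

$$\min\{\tau,\tau^2/h\}\,\mu(h)\le\Theta(4N)\frac{(N^{1/5}+\tau)^2}N.$$

The function $\varphi(h_0\theta)$ is a sum of $O(\ln 2N)$ such multipliers, so its contribution has the required size.

For type (I), (3.6) and (3.7) give $\|m\hat n\|_2\lesssim\sqrt N\mu(H)$. Carlson's inequality $\|u\|_{L^1}^2\lesssim\|u\|_2\|(\theta-\omega)u\|_2$ then yields

$$\int|m\hat n|\lesssim(N/H)^{1/4}\mu(H)\lesssim H\mu(H).$$

This is where the exponent $1/5$ is used.

There remains

$$m_\infty=1-\varphi(h_0\theta)-\sum_{\omega\in\Sigma\setminus\{0\}}\varphi(H(\theta-\omega)).$$

On its support, $|\theta|\ge1/h_0$ and $\operatorname{dist}(\theta,\Sigma)\ge1/H$. Hence (3.5)–(3.7) give $\|m_\infty\hat y\|_2\lesssim H\mu(H)$, while $\|m_\infty\hat\chi\|_2\lesssim N^{-3/2}$. For the measure with Fourier transform $m_\infty$, the integral in (3.8) is $\lesssim\sqrt H\mu(H)$. Therefore

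$$\int\frac{|m_\infty\hat n|}{|\theta|}\,d\theta\lesssim\|m_\infty\hat n\|_2\lesssim H\mu(H).$$

Since $H\mu(H)\lesssim\Theta(4N)N^{2/5}/N$, the lemma follows. ∎

**Theorem 3.4.** *Suppose that (Q) holds and that $A^*A$ has finite spectrum. Then every solution of (AHT) satisfies*

$$\|T(z(t))\|+\|\dot z(t)\|=O\big(t^{-4/5}\ln^2t\big)\quad\text{as }t\to+\infty.$$

*Proof.* Let $0<\tau\le4t$. If $t\le s_\tau=\max\{2,\tau\}$, then (3.4) gives $\mathcal E_\tau(t)\lesssim\Lambda(t)^2(1+\tau)^2$.

Otherwise, integrate (3.2) over $[s_\tau,t]$ and use $\|z\|^2=\sum_Nn_N$ on $[2,+\infty[$. Only $\tau/4\le N\le2t$ contribute, and the term with index $N$ is an integral over a subinterval of $[1,4N]$. By Parseval's identity and (3.3), it is at most

$$CN\Lambda(N)^2\int\min\{\tau,1/|\theta|\}\,|e^{i\theta\tau}-1|\,|\hat n_N|\,d\theta.$$

Lemma 3.3 therefore gives

$$\mathcal E_\tau(t)\lesssim\Theta(8t)\ln^2(2t)\,\Lambda(t)^2(t^{1/5}+\tau)^2.$$

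Thus $\Theta(t)^2\le C\ln^2(2t)\,\Theta(8t)$. Iterating, and using $\Theta(t)\lesssim\sqrt t$, we find

$$\Theta(t)\le\prod_{j\ge0}\big(C\ln^2(2\cdot8^jt)\big)^{2^{-j-1}}\lesssim\ln^2(2t).$$

Hence $\|\Delta_\tau z(t)\|=O(t^{-4/5}\ln^2t)$ for $\tau\le1$.

Let $L_T$ be a Lipschitz constant of $T$ on the trajectory, and fix $\tau\in\ ]0,1]$ with $L_T\tau\le1/2$. Put $\nu=\max_{[t,t+\tau]}\|\dot z\|$. By (AHT), the oscillation of $\dot z$ on $[t,t+\tau]$ is at most $\nu/2+C/t$. So

$$\nu\le\frac{\|\Delta_\tau z(t)\|}\tau+\frac\nu2+\frac Ct.$$

This bounds $\dot z$, and hence also $T(z)=-\dot z-\varepsilon z$. ∎

## 4. Optimality of the exponents

**Theorem 4.1.** *Let $\alpha\in\{4/5,3/4\}$ and let $\vartheta:[1,+\infty[\ \to\ ]0,+\infty[$ tend to zero. There exist*

- *a $C^\infty$ function $\varepsilon$ satisfying (Q), with $t\varepsilon(t)\to1$, $\dot\varepsilon/\varepsilon\to0$ and $\dot\varepsilon\in L^1$, and*
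- *a problem satisfying (A1)–(A2), with $1$-Lipschitz $\nabla f$ and surjective $A$,*

*such that every solution of (AHT) obeys*

$$\limsup_{t\to+\infty}\frac{t^\alpha}{\vartheta(t)}\|Ax(t)-b\|=+\infty.$$

*The same holds for $\|T(z(t))\|$ and $\|\dot z(t)\|$. For $\alpha=4/5$ one can take $X=\mathbb R^3$ and $Y=\mathbb R^2$.*

The idea is to add small bumps to $a(t)=t$, with signs that cancel at every frequency. Each bump gives a push to a primal-dual oscillation. Between bumps, $\nabla f$ turns the direction of this oscillation so that the next push amplifies it. One slowly moving coordinate tells $f$ which turn is due.

*Proof.* Implicit constants are absolute until Step 5, where they may also depend on the solution.

*Step 1: the Tikhonov function.* Let $q=3/2$ if $\alpha=4/5$, and $q=1$ if $\alpha=3/4$. Fix an even $C^\infty$ function $\psi\ge0$ supported in $[-\frac12,\frac12]$ with $\int\psi=1$. Then $\hat\psi\ge1/2$ on $[1,2]$.

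Put $\delta_n=2^{-n}\delta_0$, where $\delta_0\in\ ]0,1]$ is a small constant fixed in Step 4. For perfect squares $m_n$, $n\ge1$, define

$$\kappa_n=\frac{\delta_n}{\sqrt{m_n}},\qquad\ell_n=\frac{2\pi m_n^q}{\delta_n^3},\qquad N_n=m_n\ell_n,\qquad r_n=\frac{\kappa_n}{\ell_n},$$

and $N_0=1$. We take $1/\delta_0\in\mathbb N$, so that $\ell_n\in2\pi\mathbb N$. Choose the $m_n$ successively so large that

$$\delta_n^5m_n\ge N_{n-1}^2,\qquad\kappa_n(\|\psi\|_\infty+\|\dot\psi\|_\infty)\le\tfrac12,\qquad\vartheta(N_n-1)\le\delta_n^4.\tag{4.1}$$

In particular, $\ell_n\ge100N_{n-1}$ and $r_n$ decreases. We omit the index $n$ when working on $I_n=[N_{n-1},N_n[$.

With the signs $\sigma_k$ of Lemma A.3, set

$$\Xi(t)=\kappa\sum_{k=1}^{m-1}\sigma_k\psi(t-k\ell)\quad(t\in I_n),\qquad a=t+\Xi,\qquad\varepsilon=\frac{\dot a}a.$$

Then $\varepsilon>0$ and $t\varepsilon\to1$. The identity $\dot\varepsilon=\ddot\Xi/a-\varepsilon^2$ gives $\dot\varepsilon/\varepsilon\to0$. It also gives $\dot\varepsilon\in L^1$, since $\sum\kappa_nm_n/\ell_n<\infty$.

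By Lemma A.3, the Fourier transform of $\ddot\Xi$ over any initial segment of $I_n$ is $\lesssim\kappa_n(\sqrt{m_n}+1)\lesssim\delta_n$. Thus $\Lambda$ is bounded, and (Q) holds by Lemma 2.1.

*Step 2: the constraints.* We define a Hilbert space $E$, a self-adjoint operator $\Omega$ with spectrum in $[1,2]$, and vectors $u,u_n\in E$.

- For $\alpha=4/5$, let $E=\mathbb R$, $\Omega=1$ and $u_n=u=1/\hat\psi(1)$.
- For $\alpha=3/4$, let $E$ be the Hilbert sum of the spaces $E_n=\mathbb R^{J_n}$, where $J_n=\ell_n/(2\pi)$. On $E_n$ let $\Omega=\operatorname{diag}(1+j/J_n)_{1\le j\le J_n}$. Define $u_n\in E_n$ by $\hat\psi(\Omega)u_n=\delta_nJ_n^{-1/2}(1,\dots,1)$, and let $u=\sum u_n$.

Let $Y=\mathbb R^2\otimes E$, with $\Omega$ acting on the second factor. Put $\mathbf u=\mathbf e_1\otimes u$, where $\mathbf e_1=(1,0)$, and

$$X=\mathbb R\times Y,\qquad A(x_0,x_1)=\Omega x_1,\qquad b=-\Omega\mathbf u.$$

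*Step 3: reference trajectories.* On $I_n$ let $V$ and $W$ solve

$$\ddot V+\Omega^2V=\kappa\sum_{k=1}^{m-1}\dot\psi(t-k\ell)\,u_n,\qquad\ddot W+\Omega^2W=\dot\Xi\,(u-u_n),$$

with zero Cauchy data at $N_{n-1}$. Note that $W=0$ for $\alpha=4/5$, and $W\perp E_n$ for $\alpha=3/4$.

At most $2t/\ell$ bumps of $I_n$ have begun by time $t$. So $V,\dot V,W,\dot W$ have norm $\lesssim rt$. Since $\cos(\Omega t)u_n$ is $\ell$-periodic, after the $k$th bump and before the next one we have

$$V(t)=k\kappa\cos(\Omega t)\hat\psi(\Omega)u_n.\tag{4.2}$$

Call $k\ell+[\ell/8,3\ell/8]$, for $1\le k\le m-2$, the *turning intervals*. Choose a smooth curve $c$ of unit vectors in $\mathbb R^2$, locally constant outside these intervals, with

$$c(k\ell)=\sigma_k\mathbf e_1,\qquad\|\dot c\|\lesssim\ell^{-1},\qquad\|\ddot c\|\lesssim\ell^{-2}.$$

Define

$$U=c\otimes V+\mathbf e_1\otimes W,\qquad p=\frac{\dot U}a,\qquad d=-\frac{\ddot c\otimes V+2\dot c\otimes\dot V}a.$$

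Then $d$ vanishes outside the turning intervals, and

$$\ddot U+\Omega^2U+ad=\dot\Xi\,\mathbf u,\qquad\|p\|\lesssim r,\qquad\|d\|\lesssim r/\ell.\tag{4.3}$$

Since $\sin\omega\ge\sin1$ on $[1,2]$, formula (4.2) also gives

$$N\|p(N-1)\|\gtrsim m\kappa\delta=\delta^2\sqrt m.\tag{4.4}$$

For the slow coordinate, put

$$y(t)=\sum_{n\ge1}\frac{\delta_nt}{t+N_n},\qquad\gamma(t)=\frac1t\frac{d}{dt}(ty)=\sum_{n\ge1}\delta_n\Big(\frac1{t+N_n}+\frac{N_n}{(t+N_n)^2}\Big).$$

We have $\gamma\le2/t$ and $0<-\dot\gamma\le\dot y/2$. On $[1,2N_j]$ we also have $\dot y\ge\delta_j/(9N_j)$ and $-\dot\gamma\ge\delta_j/(9N_j^2)$. Therefore

$$D(s,t):=\int_s^t\big(\gamma(s)-\gamma(\tau)\big)\dot y(\tau)\,d\tau$$

satisfies, for either order of $s$ and $t$,

$$D(s,t)\ge(\gamma(s)-\gamma(t))^2,\qquad D(s,t)\ge\frac{\delta_j^2h^2}{162N_j^3}.\tag{4.5}$$

The second inequality holds whenever a subinterval of $[1,2N_j]$ of length $h$ lies between $s$ and $t$.

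On $I_n$ define $e$ by $ae=-\Xi y+\int_{N_{n-1}}^t\Xi\gamma$, so that $\frac{d}{dt}(a(y+e))=a\gamma$. Since $m/\ell\le\delta^3$ and $\delta^5m\ge1$,

$$\int_{I_n}a^2e^2\lesssim m\kappa^2+N(\kappa m/\ell)^2\lesssim\delta^5m.\tag{4.6}$$

Finally, let

$$\tilde x=(y+e,\ p-\mathbf u),\qquad\tilde\lambda=\frac{\Omega U+\Omega^{-1}\mathbf u}a,\qquad g_t=(-\gamma(t),d(t)).$$

By (4.3), on each $I_n$ the curve $\tilde z=(\tilde x,\tilde\lambda)$ solves (AHT) with $g_t$ in place of $\nabla f(\tilde x(t))$.

*Step 4: the objective.* For $s\in[1,+\infty[$ consider the affine function with gradient $g_s$ given by

$$l_s(x)=\int_s^\infty\gamma\dot y-\gamma(s)\big(x_0-y(s)\big)+\langle d(s),x_1+\mathbf u\rangle.$$

We include the time $+\infty$, where $l_\infty,\gamma,d,p,e$ are zero and $\tilde x(\infty)=(\delta_0,-\mathbf u)$. Let $f$ be the function given by Lemma A.4 for this family, and put

$$\eta(t)=f(\tilde x(t))-l_t(\tilde x(t))\ge0.$$

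We have

$$(l_s-l_t)(\tilde x(t))=-D(s,t)+(\gamma(t)-\gamma(s))e(t)+\langle d(s)-d(t),p(t)\rangle.$$

The middle term is at most $\frac14(\gamma(t)-\gamma(s))^2+e(t)^2$. So Lemma A.4 and the first inequality in (4.5) give

$$\eta(t)\le e(t)^2+2\sup_s\mathcal R(s,t),\qquad \mathcal R(s,t)=|\langle d(s),p(t)\rangle|+\|d(s)\|^2-\tfrac14D(s,t).$$

We claim that

$$\mathcal R(s,\infty)\le0,\qquad \mathcal R(s,t)\lesssim\frac{\delta_n^3r_n^2}{N_n}\quad(t\in I_n).\tag{4.7}$$

We may assume that $s$ lies in a turning interval of some $I_{n'}$, since otherwise $\mathcal R\le0$.

*Distant times.* Suppose that $|s-t|\ge\ell_{n'}/16$. Let $j=\min\{n,n'\}$, with $j=n'$ if $t=\infty$. A subinterval of $[1,2N_j]$ of length $\ell_j/16$ lies between $s$ and $t$. By (4.3) and (4.5),

$$\frac{|\langle d(s),p(t)\rangle|+\|d(s)\|^2}{D(s,t)}\lesssim\frac{r_j^2/\ell_j}{\delta_j^2\ell_j^2/N_j^3}=\frac{m_j^2}{\ell_j^2}\le\delta_0^6.$$

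We fix $\delta_0$ so small that this ratio is at most $1/4$. Then $\mathcal R(s,t)\le0$.

*Nearby times.* Suppose that $h=|s-t|<\ell_{n'}/16$. Then $n'=n$, and $s,t\in k\ell+[\ell/16,7\ell/16]$ for some $k$. In this case

$$-a(s)a(t)\langle d(s),p(t)\rangle=\big\langle(\ddot c\otimes V+2\dot c\otimes\dot V)(s),\ (\dot c\otimes V+c\otimes\dot V)(t)\big\rangle.$$

Since $\dot c(s)\perp c(s)$, we have $|\langle\dot c(s),c(t)\rangle|\lesssim h/\ell^2$. The other three inner products in $\mathbb R^2$ are $O(\ell^{-2})$. Hence

$$|\langle d(s),p(t)\rangle|\lesssim\frac{r^2(1+h)}{\ell^2}.\tag{4.8}$$

If $\alpha=4/5$, we combine (4.8) with (4.5) and maximize over $h$:

$$\mathcal R(s,t)\lesssim\frac{r^2}{\ell^2}+\frac{r^4N^3}{\delta^2\ell^4}=\frac{r^2}N\Big(\frac m\ell+\frac{m^3}{\ell^2}\Big)\lesssim\frac{\delta^3r^2}N.$$

If $\alpha=3/4$, the many frequencies $\omega_j=1+j/J$ provide further cancellation. By (4.2), each inner product of $V(s)$ or $\dot V(s)$ with $V(t)$ or $\dot V(t)$ has modulus at most

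$$(k\kappa)^2\sum_\pm\Big|\frac1J\sum_{j=1}^J\omega_j^{\nu}e^{i\omega_j(s\pm t)}\Big|$$

for some $\nu\in\{0,1,2\}$. Both $s+t$ and $s-t$ are at distance at least $h$ from $\ell\mathbb Z$. Summation by parts against the geometric series therefore bounds these averages by $C/(1+h)$. This removes the factor $1+h$ from (4.8), so

$$\mathcal R(s,t)\lesssim\frac{r^2}{\ell^2}\le\frac{\delta^3r^2}N.$$

This proves (4.7). In particular $\eta(\infty)=0$. Since $f\ge l_\infty=0$, the feasible point $\bar x=(\delta_0,-\mathbf u)$ minimizes $f$. Hence $(\bar x,0)$ is a zero of $T$. Moreover, (4.6), (4.7) and $r^2N^2=\delta^2m$ give

$$\int_{I_n}a^2\eta\lesssim\delta^5m.\tag{4.9}$$

*Step 5: comparison.* Let $z=(x,\lambda)$ be any solution of (AHT). Convexity and $f\ge l_t$ imply

$$\langle\nabla f(x),x-\tilde x\rangle\ge f(x)-f(\tilde x)\ge\langle g_t,x-\tilde x\rangle-\eta(t).$$

The terms containing $A$ cancel, so on $I_n$,

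$$\frac12\frac d{dt}\big(a^2\|z-\tilde z\|^2\big)\le a^2\eta.$$

At time $N_{n-1}$ we have $a^2\|z-\tilde z\|^2\lesssim N_{n-1}^2\le\delta^5m$, by Lemma 2.3 and (4.1). Thus (4.9) yields

$$N\|(z-\tilde z)(N-1)\|\lesssim\delta^{5/2}\sqrt m.$$

For large $n$ this is negligible compared with (4.4). Since $A\tilde x-b=\Omega p$ and $\sqrt m=(\delta^3N/2\pi)^{1-\alpha}$, we conclude that

$$\|Ax(N-1)-b\|\gtrsim\frac{\delta^2\sqrt m}N\gtrsim\delta^3N^{-\alpha}.$$

The last condition in (4.1) gives the assertion. The statements about $T(z)$ and $\dot z$ follow from $\|T(z)\|\ge\|Ax-b\|$, $\|\dot z+T(z)\|\lesssim1/t$ and $\delta_n^2\sqrt{m_n}\to\infty$. ∎

*Remark 4.2.* In both examples $R_2(N_n-1)\lesssim\delta_n\sqrt{m_n}/N_n$. At these times the residual therefore reaches $R_2$ up to the factor $\delta_n$, although every quadratic problem converges at the rate $O(1/t)$.

*Remark 4.3.* A polynomial loss requires a nonmonotone $\varepsilon$. If $\varepsilon$ is nonincreasing and satisfies (Q), integration by parts gives $R_1(t)=O(\ln t/t)$, and [5] applies.

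*Remark 4.4.* We do not know whether the logarithms in Theorem 3.4 are needed. Under the reverse Lipschitz condition of [3], Theorems 3.1 and 3.4 also bound $\|z(t)-\bar z\|$. We make no claim of optimality in that smaller class.

## Appendix

This appendix contains the auxiliary results used above. The first follows from the spectral theorem and Sz.-Nagy's theorem that every strongly continuous contraction semigroup is a compression of a unitary group [9, Chapter I].

**Lemma A.1.** *Let $P$ be a bounded monotone linear operator on a Hilbert space, and let $\xi\in L^1([0,+\infty[)$. Then $\|\int_0^\infty\xi(s)e^{-sP}ds\|\le\|\hat\xi\|_\infty$.*

The next result is an operator form of Carlson's inequality.

**Lemma A.2.** *Let $K$ be bounded and skew-adjoint, and let $\xi\in L^1(\mathbb R)$ be supported in a compact interval $I$. Let $u$ be Lipschitz continuous on $I$, with $\sup_I\|u\|\le M$ and $\|\dot u+Ku\|_{L^2(I)}\le M$. Then*

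$$\Big\|\int_I\xi u\Big\|\le2\|\hat\xi\|_\infty M(1+|I|)^{1/4}.$$

*Proof.* Extend $u$ beyond each endpoint $s_0$ of $I$ by $(1-|s-s_0|)_+e^{-(s-s_0)K}u(s_0)$. Then $\|u\|_2^2\le(1+|I|)M^2$ and $\|\dot u+Ku\|_2^2\le3M^2$. For $F(\tau)=\int\xi(s)u(s+\tau)\,ds$, skew-adjointness and Plancherel's theorem give

$$\|F(0)\|^2=2\int_{-\infty}^0\langle F,\dot F+KF\rangle\le2\|\hat\xi\|_\infty^2\|u\|_2\|\dot u+Ku\|_2.\qquad∎$$

For the following result, see Rudin [7, Theorem I].

**Lemma A.3.** *There are signs $\sigma_k\in\{-1,1\}$ such that $|\sum_{k=1}^m\sigma_ke^{ik\theta}|\le5\sqrt m$ for all $m\ge1$ and $\theta\in\mathbb R$.*

The last result is an approximate version of the interpolation theorems in [1, 10].

**Lemma A.4.** *Let $(l_s)$ be a family of affine functions on a Hilbert space, whose gradients $g_s$ and values $l_s(0)$ are bounded. There is a convex function $f$ with $1$-Lipschitz gradient such that, for every index $t$,*

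$$l_t\le f\le\sup_s\big\{l_s+\tfrac12\|g_s-g_t\|^2\big\}.$$

*Proof.* Let $F=\sup_s\{l_s+\frac12\|g_s\|^2\}$, and let

$$f(x)=\inf_v\big\{F(x-v)+\tfrac12\|v\|^2\big\}$$

be its Moreau envelope. It is convex with $1$-Lipschitz gradient. The envelope of $l_t+\frac12\|g_t\|^2$ is $l_t$, which gives the first inequality. The choice $v=g_t$ gives the second. ∎
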